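# Lower Bounds for Linear Ascending Constraints with Ordering Constraints or Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly convex separable quadratic problems with linear ascending constraints in $L$ variables are studied as the constraint parameters move along a line segment. The optimum point then traces a polygonal path. The worst-case number of pieces of this path is shown to be $\Theta(L^2)$ for the basic problem, $L^{\Theta(\log L)}$ when the slack of each ascending constraint carries a convex quadratic holding cost, and $2^{\Theta(L)}$ when the variables must be in decreasing order. The exponential example minimizes a sum of squares with weights arbitrarily close to 1, and moves only one constraint. For the ordered problem, it follows that an algorithm making polynomially many linear tests per step needs $\Omega(L/\log L)$ steps to find the tight constraints. With general weights, comparing a coordinate of its optimum point with a given number is shown to be P-complete.

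## 1. Problem description

Let the following data be given for $m=1,2,\dots,L$:

- a cost $g_m(x)=c_mx+\frac12w_mx^2$ with $w_m>0$ and derivative $h_m:=g_m'$;
- an upper bound $\beta_m\in(0,+\infty]$;
- a demand $\alpha_m\ge0$.

We assume the *slope condition* $c_1\le c_2\le\dots\le c_L$. The costs then meet all the requirements of Padakandla & Sundaresan [19]. For $y\in\mathbb R^L$, define the *surpluses* $s_l:=\sum_{m=1}^l(y_m-\alpha_m)$, with $s_0=0$. The **basic problem** is to minimize $\sum_m g_m(y_m)$ subject to

$$0\le y_m\le\beta_m,\qquad m=1,\dots,L,\tag{1.1}$$

$$s_l\ge0,\quad l=1,\dots,L-1,\qquad s_L=0.\tag{1.2}$$

The inequalities in (1.2) are the ascending constraints. We also consider two extensions.

- The **ordered problem** has the additional constraints $y_1\ge y_2\ge\dots\ge y_L$.
- The **holding problem** adds $\sum_{l<L}q_l(s_l)$ to the objective, where each $q_l$ is a polynomial of degree at most 2 with nonnegative coefficients.

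Padakandla & Sundaresan solve the basic problem, for more general convex costs, in at most $L$ steps whenever the equations of the first step have solutions. They draw two further conclusions [19, Sec. 2]. First, the same algorithm solves the ordered problem if the functions $\min\{h_m^{-1},\beta_m\}$ decrease with $m$. Second, the optimum value is convex in $\alpha$, and it increases when the partial sums of $\alpha$ increase and the total stays fixed.

This paper asks how far these results can be taken. Can convexity and monotonicity be improved to a short explicit description of the optimum as a function of $\alpha$? Does the simple structure of the solution survive in the ordered problem without the extra hypothesis, or when surplus is costly? Along a segment of demands, we show that the basic problem has a description of polynomial size and that neither extension does. We also show that the ordered problem needs almost linearly many steps of the kind used in [19].

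Later work has concentrated on a single demand vector. Wang [23] reduced the number of equations to be solved. Vidal, Jaillet & Maculan [22] and Schoot Uiterkamp, Hurink & Gerards [20] give $O(L\log L)$ algorithms for quadratic costs, a bound first obtained by Hochbaum & Hong [11]. See Akhil & Sundaresan [1] for a survey. The holding problem is the classical model of production planning, and Veinott [21] proved monotonicity properties of its solution in the demands. For decreasing $\alpha$ and infinite upper bounds, the feasible set of the ordered problem consists of the nonnegative decreasing vectors that majorize $\alpha$. Kleiner, Moldovanu & Strack [13] describe the extreme points of its continuous analogue and their uses in economics.

Exponentially long solution paths are known for linear programs (Murty [18]), support vector machines (Gärtner, Jaggi & Maria [7]), the lasso (Mairal & Yu [16]), and network flows (Zadeh [24], Klimm & Warode [14]). Those constructions choose the matrix or the network. Here the constraint matrix is fixed by $L$. The closest result we know for a fixed chain structure is the $\Theta(L^2)$ bound of Bento, Furmaniak & Ray [5] for the weighted fused lasso. Our bound for the basic problem is of the same kind and serves as a baseline. We know of no earlier superpolynomial lower bound for either extension, and of no earlier subexponential upper bound for the holding problem.

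Section 2 states the results, Section 3 describes the examples, and Section 4 contains the proofs.

## 2. The Main Results

We use the following terms.

- $[i,j]_{\mathbb Z}$ is the set of integers from $i$ to $j$. Logarithms are to base 2.
- A *segment* is an affine map $t\mapsto\alpha(t)\in\mathbb R_+^L$, $t\in[0,1]$, along which the problem is feasible. The unique optimum point is $y^*(t)$, and the optimum value is $\mathcal G(t)$.
- A segment is *rising* if every partial sum of $\alpha(t)$ is nondecreasing in $t$ and the total is constant. These are the segments that increase in the partial order of [19].
- The number of *pieces* of a continuous piecewise affine map is the least number of intervals that cover its domain and on each of which it is affine. For $\mathcal G$, replace "affine" by "a polynomial of degree at most 2".

Our first result concerns the ordered problem.

**Theorem 1.** *Let $n\ge1$, $L=2n+2$, and $0<\delta\le1$. There are weights $w_m\in[1-\delta,1+\delta]$ and a rising segment such that the following hold for the ordered problem with $g_m(x)=\frac12w_mx^2$ and all $\beta_m=+\infty$.*

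- *Only $\alpha_1$ and $\alpha_2$ vary, and $\alpha_1\ge\dots\ge\alpha_L>0$ throughout.*
- *For every $S\subseteq[1,n]_{\mathbb Z}$, there are infinitely many $t$ at which the optimum satisfies $\{k\in[1,n]_{\mathbb Z}:s_{2k}=0\}=S$.*
- *The path $y^*$ has at least $2^{L/2-1}$ pieces.*

*If $1/\delta$ is an integer, the data are rationals of $O(L+\log(1/\delta))$ bits each. Conversely, no path of an ordered problem in $L$ variables has more than $16^L$ pieces.*

*Remark:* With equal weights, the hypothesis of [19] holds and the ordering constraints are redundant. An arbitrarily small relative violation of that hypothesis therefore permits exponential behavior.

We next count steps. Fix the costs and the upper bounds, and regard $\alpha$ as the input. In a *step of width $W$ and degree $D$*, an algorithm chooses at most $W$ polynomials in $\alpha$ of degree at most $D$ and learns their signs. The choice may depend on all earlier answers. Other computation is free.

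**Corollary 1.** *Consider the instance of Theorem 1. Suppose that an algorithm, possibly randomized, takes at most $N$ steps of width $W$ and degree $D$. If, for every $\alpha$ on the segment, it names the ascending constraints that are tight at the optimum with probability at least $1/2$, then*

$$N\ge\frac{L/2-2}{\log(2WD+1)}.$$

*Remark:* For quadratic costs, an iteration of the algorithm of [19] compares $O(L)$ slopes. Each is a piecewise affine function, with $O(L)$ pieces, of a sum of demands. The iteration is thus a step of width $O(L^4)$ and degree 1. Once $y^*$ is known as an affine expression in $\alpha$, one more step names the tight constraints. Any extension to the ordered problem that uses such steps needs $\Omega(L/\log L)$ of them.

The next theorem does not depend on this model of a step.

**Theorem 2.** *Given a feasible instance with rational data and a rational $\tau$, consider the question whether $y_L^*\ge\tau$. For the basic problem, this question is in NC. For the ordered problem, it is P-complete under NC reductions, even when $\alpha$ is decreasing and all $\beta_m=+\infty$.*

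The holding problem lies strictly between polynomial and exponential behavior.

**Theorem 3.** *The following hold for the holding problem.*

- *For $d\ge1$ and $L=(d-1)2^d+3$, there are an instance and a rising segment for which $y^*$ has at least $2^{d(d+1)/2}=L^{(1/2-o(1))\log L}$ pieces.*
- *For every instance and every segment, $y^*$ has at most $(3L+1)^{6\lceil\log 2L\rceil}$ pieces.*

**Proposition 1.** *For the basic problem, $y^*$ has at most $6(L+1)(2L+1)+1$ pieces on every segment. For $L=3n$ with $n\ge2$, it can have $(2n-1)(n-1)$ or more pieces on a rising segment, with $g_m(x)=\frac12x^2$ for all $m$.*

These bounds pass to the optimum value.

**Proposition 2.** *In all three problems, $\mathcal G$ has no more pieces than $y^*$. If $y^*$ has $N$ pieces, then some arbitrarily small change of $(c_1,\dots,c_L)$ preserves the slope condition and gives $\mathcal G$ at least $N$ pieces.*

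For at most $L$ variables, the worst-case numbers of pieces of both $y^*$ and $\mathcal G$ are therefore as follows.

| Basic problem | Holding problem | Ordered problem |
|:-:|:-:|:-:|
| $\Theta(L^2)$ | $L^{\Theta(\log L)}$ | $2^{\Theta(L)}$ |

*Remark:* We do not determine the constants in the exponents. The lower bounds concern paths and parallel steps. For a single rational $\alpha$, all three problems can be solved in polynomial time [15].

## 3. Examples

The first example is a template for the next two.

**Example 1 (Levers).** Let $L=2n+2$, $B>0$, and $0<\eta\le\frac12$. Let $\kappa_1,\dots,\kappa_{n+1}>0$, and let $u_0,a_1,\dots,a_n\in[-B,B]$. Put

$$X=10Bn/\eta,\qquad x_k=X+10B(n+1-k)\quad(0\le k\le n+1),\qquad C=\kappa_1x_1.$$

Consider the ordered problem with no upper bounds and with demands

$$\begin{aligned}
\alpha_1&=x_0+u_0, & \alpha_2&=x_1+a_1-u_0,\\
\alpha_{2k}&=x_k+a_k+3B\quad(2\le k\le n), & \alpha_{2k+1}&=x_k-a_k-3B\quad(1\le k\le n),\\
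\alpha_L&=x_{n+1}+3B.
\end{aligned}$$

The costs are given, for $1\le k\le n$, by

$$w_{2k}=(1+\eta)\kappa_k,\qquad w_{2k+1}=(1-\eta)\kappa_k,\qquad c_{2k}=c_{2k+1}=C-\kappa_kx_k,$$

together with $g_1=g_2$, $w_L=\kappa_{n+1}$, and $c_L=C-\kappa_{n+1}x_{n+1}$.

Consecutive $x_k$ differ by $10B$, so $\alpha$ is positive and decreasing. In particular, $y=\alpha$ is feasible. The slope condition holds if $\kappa_kx_k$ is nonincreasing in $k$.

The unequal weights press $y_{2k}$ and $y_{2k+1}$ together. The graph of the partial sums of $y$ is then straight between $2k-1$ and $2k+1$, like a rigid bar, and ascending constraint $2k$ is a pivot under its midpoint. While the bar is clear of the pivot, lowering its left end lowers its right end. Once it rests on the pivot, lowering its left end raises its right end. Each bar can therefore fold the motion passed to it. ∎

**Example 2 (All patterns of tight constraints).** In Example 1, take

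$$\eta=\delta/2,\qquad B=13^n,\qquad a_k=-13^{n-k},\qquad\kappa_k=X/x_k,\qquad u_0=(2t-1)B.$$

Then all $c_m$ vanish. Since $\kappa_k\in[1/(1+\eta),1]$, all weights lie in $[1-\delta,1+\delta]$. The first partial sum of $\alpha$ increases with $t$ and the others are constant. This is the instance of Theorem 1. The geometric spacing of the $a_k$ follows the idea of the Klee–Minty cube [12]. ∎

**Example 3 (List scheduling).** Let $p_1,\dots,p_n$ be positive integers with sum $T$. In Example 1, take

$$\eta=\tfrac12,\qquad B=4T,\qquad a_k=p_1+\dots+p_k,\qquad u_0=0,\qquad\kappa_k=\varepsilon^k,\quad\varepsilon=\frac1{128nT}.$$

The slope condition holds. We shall see that the levers simulate the rule that assigns jobs of lengths $p_1,\dots,p_n$, in turn, to the less loaded of two machines. ∎

**Example 4 (Holding costs).** Call the functions

$$b^+(x)=\max\{x,x/2\},\qquad b^-(x)=\min\{x,x/2\}$$

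*bends*. For $2\le m\le L-1$, let $b_m$ be a bend and $\ell_m$ an affine function of $t$, with $\sum_m\max_{[0,1]}|\ell_m|\le\frac14$. Define

$$v_1(t)=0,\qquad v_m(t)=b_m\big(v_{m-1}(t)+\ell_m(t)\big).\tag{3.1}$$

For these $m$, put $\beta_m=1$, and let $\bar y_m=0$ if $b_m=b^+$ and $\bar y_m=1$ otherwise. Put $\beta_1=\beta_L=+\infty$ and

$$\alpha_1=t,\qquad\alpha_m=\bar y_m+1-\ell_m(t),\qquad\alpha_L=4-t+\sum_m\ell_m(t).$$

The absolute slopes of the $\ell_m$ sum to at most $\frac12$, so the segment is rising. With $\sigma_m:=s_m-(L-m)$ and $0<\varepsilon<1$, minimize

$$\sigma_1^2+\sum_{m=2}^{L-1}\varepsilon^{m-1}\big(\sigma_m^2+(y_m-\bar y_m)^2\big)+\varepsilon^{L-1}(y_1^2+y_L^2)\tag{3.2}$$

subject to (1.1) and (1.2).

To bring this into the form of Section 1, add $2L\big(\sum_{l<L}s_l+\sum_m my_m\big)$ and drop the constants. The added term equals $2L\sum_m m\alpha_m$ on the feasible set, so $y^*$ is unchanged. The resulting holding costs have nonnegative coefficients, and the slope condition holds. We shall see that $\sigma_m\to v_m(t)$ as $\varepsilon\to0$. ∎

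**Example 5 (Upper bounds).** Let $L=3n$ with $n\ge2$, and let $g_m(x)=\frac12x^2$. For convenience, $t$ ranges over $[1,2n]$. For $j\in[1,2n]_{\mathbb Z}$, put $\pi(j)=(j+1)/2$ if $j$ is odd and $\pi(j)=2n-1+j/2$ if $j$ is even. With $\varepsilon=1/(10n^2)$, prescribe the partial sums $A_l$ of the demands by

$$A_{\pi(j)}=\pi(j)+\varepsilon(2jt-j^2),\qquad A_l=A_n\quad(n<l<2n),\qquad A_L=L.$$

Since $|2jt-j^2|\le4n^2$, the demands are nonnegative and $\alpha_L>0$. The segment is rising. With $\zeta=\varepsilon/(4n^2)$, put $\beta_{n+i}=1+i\zeta$ for $1\le i<n$, and let the other upper bounds be infinite. The marginal cost of the middle variables will sweep back and forth across these $n-1$ bounds. ∎

## 4. Proofs

### 4.1. Preliminaries

We use a standard fact on strictly convex quadratic programs with a fixed Hessian and a fixed constraint matrix [3]. On the set of feasible parameters, the optimum point is a continuous function of the linear term and the right-hand sides, and it is affine on each of finitely many polyhedra covering that set.

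**Lemma 1.** *If a continuous map on $[0,1]$ is a pointwise limit of maps with at most $N$ affine pieces, then it has at most $N$ pieces.*

*Proof.* Pass to a subsequence along which the at most $N-1$ breakpoints converge. Between consecutive limit points, the map is locally a limit of affine maps, and hence is affine. ∎

Suppose we replace some inequality constraints by penalties, each equal to $R$ times the squared violation, and possibly add $R^{-1}\sum_l s_l^2$ to the objective. By strong convexity, the penalized optimum points stay bounded as $R\to\infty$. Each limit point is feasible and optimal, so they converge to $y^*(t)$. By Lemma 1, it suffices to prove upper bounds for penalized problems.

For the basic problem, let $H_m(\theta)$ be the point of $[0,\beta_m]$ nearest to $h_m^{-1}(\theta)$. If (1.1) is penalized, let $H_m$ instead be the inverse of the derivative of the penalized cost. In both cases, the Karush–Kuhn–Tucker (KKT) conditions give $\lambda_1\ge\dots\ge\lambda_L$ such that

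$$y_m^*=H_m(\lambda_m),\qquad\lambda_l=\lambda_{l+1}\ \text{ whenever } s_l>0.\tag{4.1}$$

Define $F_l(\theta)=\sum_{m\le l}(H_m(\theta)-\alpha_m)$ for $0\le l\le L$. The next lemma is the familiar threshold property of isotonic regression [2].

**Lemma 2.** *Let $i(\theta)=|\{m:\lambda_m>\theta\}|$ and $j(\theta)=|\{m:\lambda_m\ge\theta\}|$. Both indices have zero surplus and minimize $l\mapsto F_l(\theta)$. If all $H_m$ are strictly increasing, every minimizer lies between them.*

*Proof.* Each of the two indices is $0$, $L$, or a place where $\lambda$ drops, so its surplus is zero. Now write

$$F_l(\theta)=s_l+\sum_{m\le l}\big(H_m(\theta)-H_m(\lambda_m)\big).$$

The terms of the sum are nonpositive up to $i(\theta)$, then zero up to $j(\theta)$, and nonnegative afterwards. The first and last signs are strict when the $H_m$ are strictly increasing. ∎

We next reduce Example 1 to a recurrence.

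**Lemma 3.** *In Example 1, suppose that $u_1,\dots,u_n$, $e_1,\dots,e_n$, and $f_0,\dots,f_n$ satisfy*

$$u_k=u_{k-1}+2e_k,\qquad f_{k-1}+f_k=2\kappa_ke_k,\tag{4.2}$$

$$e_k=\max\{a_k-u_{k-1},\ f_k/\kappa_k\}\tag{4.3}$$

*for $1\le k\le n$, and*

$$f_n=-\kappa_{n+1}u_n.\tag{4.4}$$

*Suppose also that $|u_k|$, $|e_k|$, and $|f_k|/\kappa_k$ are at most $B$ for $1\le k\le n$. Then the optimum point is*

$$y_1=x_0+u_0,\qquad y_{2k}=y_{2k+1}=x_k+e_k,\qquad y_L=X-u_n,$$

*and $s_{2k}=u_{k-1}+e_k-a_k$ for $1\le k\le n$.*

*Proof.* The vector $y$ is positive and decreasing. Summation gives

$$s_1=0,\qquad s_{2k}=u_{k-1}+e_k-a_k\ge0,\qquad s_{2k+1}=u_k+3B>0,\qquad s_L=0.$$

So $y$ is feasible. By the KKT conditions, it is optimal if

$$h_m(y_m)=\lambda_m+\rho_m-\rho_{m-1}\qquad(1\le m\le L)\tag{4.5}$$

for multipliers of the following kind. The sequence $\lambda$ is nonincreasing and drops only at indices of zero surplus. The $\rho_m$ are nonnegative, $\rho_0=\rho_L=0$, and $\rho_m=0$ unless $y_m=y_{m+1}$.

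Put $\lambda_1=h_1(y_1)$ and $\lambda_2=C+f_0$. For $1\le k\le n$, put

$$\lambda_{2k+1}=\lambda_{2k+2}=C+f_k,\qquad\rho_{2k}=\eta\kappa_k(x_k+e_k)-\kappa_ke_k+f_k,$$

and let the other $\rho_m$ vanish. We have

$$h_{2k}(y_{2k})=C+\kappa_ke_k+\eta\kappa_k(x_k+e_k),\qquad h_{2k+1}(y_{2k+1})=C+\kappa_ke_k-\eta\kappa_k(x_k+e_k),$$

and $h_L(y_L)=C-\kappa_{n+1}u_n$. Thus (4.5) follows from (4.2) and (4.4).

It remains to check the signs. First, $\rho_{2k}\ge\kappa_k\big(\eta(X-B)-2B\big)>0$. Second,

$$\lambda_{2k}-\lambda_{2k+1}=f_{k-1}-f_k=2(\kappa_ke_k-f_k).$$

By (4.3), this is nonnegative and vanishes if $s_{2k}>0$. Finally, $s_1=0$, and $g_1=g_2$ gives $\lambda_1=h_2(y_1)\ge h_2(y_2)=\lambda_2+\rho_2\ge\lambda_2$. ∎

### 4.2. Proof of Theorem 1

Take Example 2, in which $\kappa_k\in[\frac12,1]$ and $\kappa_{n+1}=1$. The claims about the weights, the demands, and the size of the data are immediate from Section 3.

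Fix $S\subseteq[1,n]_{\mathbb Z}$. We solve (4.2)–(4.4) backwards and read off $t$ at the end. Choose any $u_n\in(-\frac13,\frac13)$ and put $f_n=-u_n$. The inequality

$$|u_k|+2|f_k|<13^{n-k}\tag{4.6}$$

then holds for $k=n$. Suppose it holds for some $k\ge1$. It implies $f_k/\kappa_k<u_k-a_k$. Put

$$e_k=\begin{cases}u_k-a_k,&k\in S,\\ f_k/\kappa_k,&k\notin S,\end{cases}$$

and define $u_{k-1}$ and $f_{k-1}$ by (4.2). The two numbers

$$u_{k-1}+e_k-a_k=u_k-a_k-e_k\qquad\text{and}\qquad e_k-f_k/\kappa_k$$

are nonnegative, and exactly one of them is zero. It is the first if and only if $k\in S$. In particular, (4.3) holds. Moreover, $|e_k|<2\cdot13^{n-k}$, so

$$|u_{k-1}|+2|f_{k-1}|\le|u_k|+2|f_k|+6|e_k|<13^{n-k+1}.$$

This is (4.6) for $k-1$.

At the end we have $|u_0|<B$, so $u_0=(2t-1)B$ for some $t\in(0,1)$. The bounds required by Lemma 3 hold. At this $t$, the optimum therefore has $s_{2k}=0$ exactly for $k\in S$. Different choices of $u_n$ give different optimum points, and hence different values of $t$.

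One of these infinitely many values lies in the interior of a piece. On the interior of a piece, the set of tight constraints is constant, because a nonnegative affine function that vanishes at an interior point vanishes identically. Hence there are at least $2^n$ pieces.

For the converse, suppose the same set of inequality constraints is tight at $y^*(t)$ and at $y^*(t')$. Convex combinations of these points and of their multipliers satisfy the KKT conditions at the intermediate times. So each tight set occurs on an interval on which $y^*$ is affine. There are fewer than $4L$ inequality constraints, and so at most $16^L$ tight sets. ∎

### 4.3. Proof of Corollary 1

The idea of deriving lower bounds on parallel steps from long solution paths is due to Mulmuley [17]. In our model a direct count suffices.

On the segment, the polynomials of one step become polynomials in $t$. Those that are not identically zero have at most $WD$ roots in all, so the step has at most $2WD+1$ outcomes. Once its random choices are fixed, the algorithm has at most $(2WD+1)^N$ possible outputs.

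Choose one time $t_S$ for each of the $2^n$ sets in Theorem 1. These times have different correct outputs. On a uniformly random $t_S$, the success probability is thus at most $(2WD+1)^N/2^n$. It must be at least $\frac12$, and $n-1=L/2-2$. ∎

### 4.4. Proof of Theorem 2

Consider first the basic problem. We may assume $0<\tau\le\beta_L$. Put $\theta=h_L(\tau)$. If $y_L^*\ge\tau$, then $\lambda_L\ge\theta$, and $L$ minimizes $F_l(\theta)$ by Lemma 2. If $y_L^*<\tau$, then $j:=j(\theta)<L$, and

$$F_L(\theta)-F_j(\theta)=\sum_{m>j}\big(H_m(\theta)-y_m^*\big)\ge\tau-y_L^*>0.$$

So the question is whether $F_L(\theta)$ is the least of $L+1$ explicit partial sums. This can be decided in NC.

The ordered problem is a convex quadratic program, so its optimum can be computed exactly in polynomial time [15]. For hardness, we use the theorem of Helmbold & Mayr [10] on list scheduling for two machines; see also [9, App. A].

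> Given positive integers $p_1,\dots,p_n$ in binary, let $o_0=0$ and $o_k=|o_{k-1}-p_k|$, the difference between the loads after $k$ jobs. Deciding whether $o_n=0$ is P-complete.

The data of Example 3 can be computed from $p_1,\dots,p_n$ in NC. For these data, the system (4.2)–(4.4) has a solution. Indeed, put $u_k=2(e_1+\dots+e_k)$ and minimize

$$\sum_{k=1}^n\kappa_ke_k^2+\tfrac12\kappa_{n+1}u_n^2\qquad\text{subject to}\qquad u_{k-1}+e_k\ge a_k\quad(1\le k\le n).$$

This strictly convex program is feasible. If $\mu_k$ are its multipliers and $f_k:=-\kappa_{n+1}u_n+\sum_{j>k}\mu_j$, then its KKT conditions are exactly (4.2)–(4.4).

Let $E=\max_k|u_k|$, so that $|e_k|\le E$. From (4.2) and (4.4),

$$|f_k|\le2E\sum_{j>k}\kappa_j\le4\varepsilon E\kappa_k.$$

Put $\bar u_0=0$ and $\bar u_k=a_k+o_k\in[0,2T]$. By (4.3) and the definition of $o_k$,

$$u_k=\max\{2a_k-u_{k-1},\ u_{k-1}+2f_k/\kappa_k\},\qquad\bar u_k=\max\{2a_k-\bar u_{k-1},\ \bar u_{k-1}\}.$$

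Induction gives $|u_k-\bar u_k|\le8k\varepsilon E\le E/(16T)$. Hence $E\le2T+E/16$. It follows that $E\le4T=B$ and $|u_n-\bar u_n|\le\frac14$.

Lemma 3 now applies, and $y_L^*$ is within $\frac14$ of $X-T-o_n$. Thus $o_n=0$ if and only if $y_L^*\ge X-T-\frac12$. ∎

### 4.5. Proof of Theorem 3: the lower bound

A *chain of size $r$* is a family of maps $\Phi_t:\mathbb R\to\mathbb R$ obtained by composing $r$ bends and any number of maps $x\mapsto ax+\ell(t)$, where $a>0$ is constant and $\ell$ is affine. Each $\Phi_t$ is an increasing bijection. Since $(b^\pm)^{-1}=2b^\mp$, the family $\Phi_t^{-1}$ is also a chain of size $r$.

Say that a chain *alternates $N$ times* if there are $t_0<\dots<t_N$ in $[0,1]$ at which $\Phi_t(0)$ is nonzero and alternates in sign. The function $t\mapsto\Phi_t(0)$ then has at least $N$ pieces.

The next recursion is in the spirit of Carstensen's construction for parametric shortest paths [6]. It runs a computation, uses the result, and then undoes the computation, as in reversible computing [4].

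**Lemma 4.** *If a chain of size $r$ alternates $N$ times, then for every $k\ge1$ some chain of size $2r+k-1$ alternates $kN$ times.*

*Proof.* Choose $0<\gamma<\min_i|\Phi_{t_i}(0)|$, and put $\xi_j=-\gamma+2\gamma j/k$ for $0\le j\le k$. Let $\psi$ interpolate linearly the values

$$\psi(\xi_j)=\xi_j+(-1)^j\frac{\gamma}{3k},$$

with its first and last pieces extended to infinity. Its slopes alternate between $2/3$ and $4/3$, so the slope doubles or halves at each of its $k-1$ breakpoints. Composing on the left with the inverse of a suitably shifted bend removes one breakpoint and leaves the other slope ratios unchanged. Hence $\psi$ is a chain of size $k-1$.

Put $\Psi_t=\Phi_t^{-1}\circ\psi\circ\Phi_t$. The map $\Phi_t^{-1}$ is increasing and sends $\Phi_t(0)$ to $0$. So $\Psi_t(0)$ has the sign of $\psi(\Phi_t(0))-\Phi_t(0)$. In each interval $(t_{i-1},t_i)$, the continuous function $\Phi_t(0)$ takes the values $\xi_0,\dots,\xi_k$ in this order or its reverse. Each such interval contributes $k$ sign changes of $\Psi_t(0)$. ∎

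Start from $x\mapsto x+2t-1$, which has size 0 and alternates once. Apply Lemma 4 with $k=2,4,\dots,2^d$. The resulting chain has size $(d-1)2^d+1=L-2$ and alternates $N:=2^{d(d+1)/2}$ times.

Bends are positively homogeneous, so all the factors $a$ can be moved to the end of the chain. We may thus write $\Phi_t(0)=av_{L-1}(t)+\ell(t)$ with $v_{L-1}$ as in (3.1). Homogeneity also lets us scale the $\ell_m$ so that $\sum_m\max|\ell_m|\le\frac14$. Then $|v_m|\le\frac14$, and $v_{L-1}$ has at least $N$ pieces.

Form Example 4 from these data, and fix $t$. For $2\le m\le L-1$,

$$\sigma_m=\sigma_{m-1}+\ell_m(t)+(y_m-\bar y_m).$$

Suppose that $y_1,\dots,y_{m-1}$ satisfy the constraints that involve only them, and that $|\sigma_{m-1}|\le\frac12$. Define their *greedy completion* by

$$\sigma_j=b_j(\sigma_{j-1}+\ell_j(t))\quad(m\le j<L),\qquad y_L=\alpha_L-s_{L-1}.$$

This vector is feasible. Indeed, $|\sigma_j|\le\frac34$ gives $s_j>0$ and $y_L>0$. Also, $y_j-\bar y_j$ lies in $[0,\frac38]$ if $b_j=b^+$, and in $[-\frac38,0]$ if $b_j=b^-$. In particular, completing $y_1=L-1+t$ gives a feasible point with $\sigma_1=0$.

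We show by induction that the optimum of (3.2) satisfies $\sigma_m\to v_m(t)$ as $\varepsilon\to0$. The feasible set is compact and independent of $\varepsilon$. Comparison with the point just constructed gives $\sigma_1^2=O(\varepsilon)$.

Now let $2\le m\le L-1$, and suppose $\sigma_{m-1}\to v_{m-1}(t)$. Put $p=\sigma_{m-1}+\ell_m(t)$. The $m$th summand of (3.2) is $\varepsilon^{m-1}\chi(\sigma_m)$, where $\chi(\sigma)=\sigma^2+(\sigma-p)^2$. The bounds on $y_m$ force $\sigma_m\ge p$ if $b_m=b^+$, and $\sigma_m\le p$ otherwise. On that half-line, $\chi$ is least at $b_m(p)$, and

$$\chi(\sigma_m)-\chi(b_m(p))\ge2\big(\sigma_m-b_m(p)\big)^2.$$

For small $\varepsilon$, compare the optimum with the greedy completion of its first $m-1$ coordinates. The earlier terms of (3.2) agree, and the later terms are $O(\varepsilon^m)$. Hence the left side above is $O(\varepsilon)$, and $\sigma_m\to v_m(t)$.

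By Lemma 1, there is an $\varepsilon$ for which $\sigma_{L-1}$ has at least $N$ pieces. Since $\sigma_{L-1}$ is an affine function of $(y^*,t)$, so does $y^*$. ∎

### 4.6. Proof of Theorem 3: the upper bound

We use a halving argument, as Gusfield [8] does for parametric shortest paths. The new difficulty is that the two halves interact through a real variable, which takes the place of one of finitely many middle vertices.

Penalize all inequality constraints and add $R^{-1}\sum_l s_l^2$, as in Section 4.1. Let $\tilde q_l$ be the resulting holding costs, and let $\lambda_m$ be the penalized marginal cost of $y_m$. The optimality conditions are

$$s_m=s_{m-1}+H_m(\lambda_m)-\alpha_m(t),\qquad\lambda_{m+1}=\lambda_m+\tilde q_m'(s_m),\qquad s_0=s_L=0.$$

With $z_{2m}=s_m$ and $z_{2m-1}=\lambda_m$, they become $z_0=z_{2L}=0$ and

$$z_{i+1}=z_{i-1}+\varphi_i(z_i)+d_it\qquad(1\le i<2L).\tag{4.7}$$

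Here each $d_i$ is a constant, and each $\varphi_i$ is an increasing piecewise affine bijection of $\mathbb R$. It has at most two breakpoints for odd $i$, and at most one for even $i$. Extend (4.7) to all integers $i$ by putting $\varphi_i(z)=z$ and $d_i=0$ elsewhere. Call a solution of the recurrence at a fixed $t$ a *trajectory*. Any two consecutive entries determine a trajectory.

**Lemma 5.** *Fix $t$ and $z_i$. For each $j\ne i$, the entry $z_j$ is a strictly monotone function of $z_{i+1}$ from $\mathbb R$ onto $\mathbb R$. Its direction depends only on $j-i$, and it is increasing if $j>i$. In particular, exactly one trajectory takes prescribed values at two distinct indices.*

*Proof.* Let $\Delta$ be the difference of two trajectories, with $\Delta_i=0$ and $\Delta_{i+1}>0$. Then $\Delta_{j+1}=\Delta_{j-1}+\omega_j\Delta_j$, where $\omega_j$ lies between the least and the greatest slope of $\varphi_j$. Going forwards, all $\Delta_j$ are positive. Going backwards from $\Delta_{i-1}=\Delta_{i+1}$, their signs alternate. There is no cancellation in either direction, so $|\Delta_j|/\Delta_{i+1}$ is bounded above and below by positive constants for each $j\ne i$. ∎

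A *pin* is a pair $(i,b)$ in which $b$ is a breakpoint of $\varphi_i$, or one of the pairs $(0,0)$ and $(2L,0)$. There are at most $M:=3L+1$ pins. A trajectory *passes through* $(i,b)$ if $z_i=b$.

For pins $P,Q$ with indices $i<j$, let $z^{PQ}(t)$ be the trajectory through both, restricted to $[i,j]_{\mathbb Z}$. Call $j-i$ its *span*. Let $N(r)\ge1$ be the least integer that bounds the number of pieces of every such map of span at most $r$. Then $N(1)=1$. We claim that

$$N(2r)\le M^6N(r).\tag{4.8}$$

Fix $P,Q$ with $r<j-i\le2r$, and put $k=i+r$. We subdivide $[0,1]$ three times.

*First subdivision.* Cut at the breakpoints of all the maps $z^{P'Q'}$ of span at most $r$. This gives at most $M^2N(r)$ intervals, on each of which all these maps are affine. Fix one such interval $J$.

*Second subdivision.* Let $P'=(i',b')$ be a pin with $i<i'\le k$, and let $z(t)$ be the trajectory through $P$ and $P'$. Its entries with indices in $[i,i']_{\mathbb Z}$ are affine on $J$. So is $z_{i'+1}=z_{i'-1}+\varphi_{i'}(b')+d_{i'}t$.

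For a pin $P''=(i'',b'')$ with $i'<i''\le k$, Lemma 5 applied at $i'$ gives

$$\operatorname{sign}\big(z_{i''}(t)-b''\big)=\operatorname{sign}\big(z_{i'+1}(t)-z^{P'P''}_{i'+1}(t)\big).$$

The difference on the right is affine on $J$. Cut $J$ where it changes sign. After doing so for all $P''$, each $z_{i''}$ with $i'<i''\le k$ stays within one affine piece of $\varphi_{i''}$ on each subinterval. By (4.7), the function $\gamma_{P'}(t):=z_k(t)$ is then affine on each subinterval.

Treat in the same way each pin $Q'$ with index $j'$, where $k\le j'<j$. Use the trajectory through $Q'$ and $Q$, compare entries at $j'-1$, and run (4.7) backwards. The sign identity now holds up to a fixed factor $\pm1$. We obtain functions $\gamma_{Q'}$ that are affine on each subinterval. For a pin at index $k$, both definitions give the same constant function.

We have made at most one cut for each pair of pins, so $J$ has at most $M^2$ subintervals. Fix one of them, $J'$.

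*Third subdivision.* Let $z^-(t,x)$ be the trajectory through $P$ with $z_k=x$. Let $z^+(t,x)$ be the trajectory through $Q$ with $z_k=x$. The at most $M$ lines $x=\gamma_{P'}(t)$ and $x=\gamma_{Q'}(t)$ divide $J'\times\mathbb R$ into at most $M^2$ closed convex cells.

By Lemma 5, the side of the line $x=\gamma_{P'}(t)$ on which $(t,x)$ lies determines the sign of $z^-_{i'}(t,x)-b'$. So, on each cell, every $z^-_{i'}$ with $i<i'\le k$ stays within one affine piece of $\varphi_{i'}$. These entries therefore solve a linear system whose right-hand side is affine in $(t,x)$. The system has a unique solution, by Lemma 5 applied to those affine pieces. Hence the entries of $z^-$ with indices in $[i,k]_{\mathbb Z}$ are affine on the cell. The same is true of the entries of $z^+$ with indices in $[k,j]_{\mathbb Z}$.

The value $x(t)=z_k^{PQ}(t)$ is the unique solution of the matching equation

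$$z^+_{k+1}(t,x)=z^-_{k-1}(t,x)+\varphi_k(x)+d_kt.$$

This equation is affine on each cell. The graph of $x(\cdot)$ thus meets each cell in a convex set, which is a line segment, a point, or empty. Along such a line segment, $z^{PQ}$ is affine. So $z^{PQ}$ has at most $M^2$ pieces on $J'$, and (4.8) follows.

Iterating (4.8) gives $N(2L)\le M^{6\lceil\log2L\rceil}$. The optimum corresponds to the trajectory through $(0,0)$ and $(2L,0)$, and $y_m=s_m-s_{m-1}+\alpha_m(t)$. Lemma 1 completes the proof. ∎

### 4.7. Proof of Proposition 1

For the upper bound, penalize (1.1) only. Each $H_m$ is then an increasing piecewise affine bijection with at most two breakpoints, and $\lambda_m(t)=H_m^{-1}(y_m^*(t))$ is continuous. By Lemma 2, $\theta$ is one of the values $\lambda_m(t)$ exactly when the minimum of $F_0,\dots,F_L$ at $(\theta,t)$ is attained more than once.

The breakpoints of the $H_m$ divide the $(\theta,t)$-plane into at most $2L+1$ closed strips. In each strip, the $F_l$ are affine and have distinct slopes in $\theta$. The points where the minimum is tied form the edges of a planar subdivision with at most $L+1$ convex faces. There are at most $3(L+1)$ edges, and each is the graph of an affine function of $t$.

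Cut $[0,1]$ at the endpoints of all edges in all strips. This requires at most $6(L+1)(2L+1)$ cuts. Between consecutive cuts, any two edges are disjoint or coincide. By continuity, each $\lambda_m(t)$ follows one edge there. That edge lies in one strip, so $y_m^*=H_m(\lambda_m)$ is affine.

For the lower bound, take Example 5. Let $l<L$ be the last index with $s_l=0$. The variables after $l$ share the multiplier $\lambda_L$, and their sum is at least $\alpha_L>0$. Hence $\lambda_L>0$, and all $y_m^*$ are positive. It follows that $s_l>0$ for $n<l<2n$. By (4.1),

$$\lambda_{2n}=y_{2n}^*,\qquad y_{n+i}^*=\min\{y_{2n}^*,\,1+i\zeta\}\quad(1\le i<n).\tag{4.9}$$

At an integer time $t=j$, we have

$$F_{\pi(i)}(1)=\varepsilon\big((i-j)^2-j^2\big),\qquad F_0(1)=F_L(1)=0,\qquad F_l(1)\ge F_n(1)+1\quad(n<l<2n).$$

So $\pi(j)$ is the unique minimizer, by a margin of at least $\varepsilon$. Raising $\theta$ from $1$ to $1+n\zeta$ raises each $F_l$ by an amount between $0$ and $3n^2\zeta<\varepsilon$, so the minimizer does not change. Lemma 2 gives $y_{2n}^*<1$ for odd $j$, and $y_{2n}^*>1+n\zeta$ for even $j$.

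In each of the $2n-1$ intervals $(j,j+1)$, the coordinate $y_{2n}^*$ therefore crosses all $n-1$ values $1+i\zeta$. By (4.9), each crossing requires a breakpoint at which $y_{2n}^*=1+i\zeta$. These breakpoints are distinct. ∎

### 4.8. Proof of Proposition 2

The first statement holds because the objective is quadratic.

For the second, regard $c=(c_1,\dots,c_L)$ as a parameter too. Cover $[0,1]\times\mathbb R^L$ by finitely many full-dimensional polyhedra on which $y^*(t,c)$ is affine. On the $i$th polyhedron, the optimum value is a polynomial $V_i(t,c)$ of degree at most 2. The gradient of the optimum value with respect to $c$ is the unique optimum point, so $y^*=\nabla_cV_i$ there.

For almost every $c'$, distinct polynomials among the $V_i$ remain distinct as polynomials in $t$ when $c'$ is substituted. Fix such a $c'$, and suppose that $\mathcal G$ is a single polynomial on an interval $I$. All polyhedra that meet $I\times\{c'\}$ in more than a point then carry the same polynomial $V$. Hence $y^*=\nabla_cV(t,c')$ is affine on $I$. At $c'$, the function $\mathcal G$ therefore has at least as many pieces as $y^*$.

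The vectors with strictly increasing coordinates form an open set whose closure contains $c$. We may thus choose such vectors $c'$, satisfying the slope condition, that tend to $c$. By continuity and Lemma 1, the path at $c'$ has at least $N$ pieces once $c'$ is close enough to $c$. ∎
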